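# On-Line Nonlinear Programming Without Linear Independence: Second-Order Residuals at Asymptotically One LCP per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to track a continuous solution path of a time-dependent nonlinear program, over a bounded interval, when the path is not strongly regular. The data are $C^2$, with Hessians Lipschitz in the decision variables. We assume the Mangasarian–Fromovitz constraint qualification and the strong second-order condition for every multiplier. We do not assume linear independence, constant rank, strict complementarity, or a uniform error bound. For any prescribed $\kappa>0$ and all small time steps $\Delta t$, our algorithm keeps the optimality residual below $\kappa\Delta t^2$ at every sampling time. The average number of linear complementarity problems (LCPs) that it solves per step, each exactly, tends to one. With a fixed budget of two, three, or four LCPs per step, a variant has mean residual of order $3/2$, $9/5$, or $27/14$. We also prove that order two cannot be improved on this problem class by any deterministic method built from rational arithmetic and LCPs of bounded size, if its average work per step stays bounded.

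**Key words.** generalized equations, degeneracy, nonlinear programming, on-line, complementarity, complexity

**AMS subject classifications.** 49K40, 65K15, 68Q17, 90C30, 90C31, 90C55

## 1. Introduction

On-line control and estimation require the solution of a nonlinear program (NLP) whose data change from one sample to the next. Real-time strategies solve one linearized problem per sample and rely on consecutive problems being close [3].

Zavala and Anitescu [23] analyzed this idea with generalized equations. They showed that one LCP per step gives a tracking error $O(\Delta t^2)$, even across active-set changes. The Euler–Newton method of [4] reaches order four with two linearized problems, and [10] analyzes an augmented Lagrangian scheme with a fixed number of inner iterations. All of these results assume strong regularity [18], which includes the linear independence constraint qualification (LICQ). LICQ is lost as soon as the active state and input constraints outnumber the degrees of freedom.

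The natural weaker hypothesis is the Mangasarian–Fromovitz constraint qualification (MFCQ) together with the strong second-order condition for all multipliers. Solutions are then locally unique and continuous [12]. However, as noted in [23, Section 4], they need not be Lipschitz [19]. The multipliers, and with them the Hessian of the Lagrangian, may jump.

Path-following methods for nonunique multipliers are developed in [14] and, recently, in [13]. Their analyses add conditions of constant-rank type, the standard way of recovering Lipschitz stability [17]. Stabilized sequential quadratic programming [7, 22] converges quadratically on a fixed degenerate problem. Its constants depend on an error bound for the multiplier set, and this bound can deteriorate without limit along a path. The method of [2] is superlinear under weaker conditions, but its subproblems are quadratically constrained. We know of no earlier second-order tracking result with a bounded average number of LCPs under MFCQ and the strong second-order condition alone.

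Here we obtain such a result and show that its order is optimal. The contribution has three parts.

1. We introduce a Newton step in which the linearized constraints may be violated by a slowly expanding tolerance. Near the path, a bounded number of these steps reduces a stationarity error of order $\varepsilon$ to order $\varepsilon^2$, provided the infeasibility is already of order $\varepsilon^2$. The bound does not depend on how nearly dependent the active constraints are (Theorem 3.2).
2. We use this step to keep the residual below $\kappa\Delta t^2$ at every sample, with $1+o(1)$ LCPs per sample on average (Theorem 4.1).
3. We prove that, for $C^2$ data, no deterministic rational method with bounded average work can guarantee a prescribed residual $o(\Delta t^2)$, or a prescribed distance $o(\Delta t)$ to the path (Theorem 6.1). Our algorithm attains both limiting orders.

Section 2 gives the assumptions and some uniform estimates. Section 3 analyzes the steps at a frozen time. The tracking algorithm is in Section 4 and its fixed-budget variant in Section 5. Section 6 proves the lower bound, and Section 7 lists open questions.

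## 2. Degenerate Generalized Equations

As in [23], we consider

$$\min_x\ f(x,t)\quad\text{s.t.}\quad c(x,t)=0,\quad x\ge0,\qquad t\in[0,1],\tag{2.1}$$

with $x\in\mathbb R^n$ and $c(x,t)\in\mathbb R^m$. Let $\mathcal L=f+\lambda^Tc$, and let $J$ be the Jacobian of $c$ in $x$. The optimality conditions form the generalized equation

$$0\in(\nabla_x\mathcal L,\ c)+\mathcal N_{\mathbb R^n_+\times\mathbb R^m}(x,\lambda).$$

We call $w=(x,\lambda,\nu)$ *complementary* if $x\ge0$, $\nu\ge0$, and $x^T\nu=0$. Its stationarity error and its *residual* are

$$r(w,t)=\nabla_x\mathcal L(x,\lambda,t)-\nu,\qquad R(w,t)=\max\{\|r(w,t)\|,\ \|c(x,t)\|_\infty\}.$$

Unmarked norms are Euclidean. The following assumptions hold throughout.

**Assumption 1.** The functions $f$ and $c$ are $C^2$ in $(x,t)$. Their Hessians in $x$ are locally Lipschitz in $x$, uniformly in $t$.

**Assumption 2.** There is a continuous path $x_t^*$ such that, for each $t\in[0,1]$, the set $S(t)$ of complementary points $(x_t^*,\lambda,\nu)$ with zero residual is nonempty. At $(x_t^*,t)$ the following hold.

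(a) *MFCQ.* If $J^T\lambda=\nu\ge0$ and $\nu^Tx_t^*=0$, then $\lambda=0$.

(b) *Strong second-order condition.* For every $(x_t^*,\lambda,\nu)\in S(t)$, we have $d^T\nabla_{xx}\mathcal L\,d>0$ whenever $d\ne0$, $Jd=0$, and $\nu_id_i=0$ for all $i$.

The letter $C$ denotes constants that may depend on the problem and on fixed algorithmic parameters. They do not depend on $t$, $\Delta t$, the tolerance, or the iterates.

### 2.1. The Equality-Constrained Case

This subsection is informal and only motivates the method. Ignore the bounds. Suppose that the infeasibility is of order $\tau$ and that the stationarity error is $a\ll\sqrt\tau$.

Along a singular direction of $J$ with singular value $s$, the error can be removed in two ways. Changing $\lambda$ by $a/s$ leaves a bilinear error of size $a^2/s$. Moving $x$ by $a$ creates an infeasibility of size $sa$. Allowing the linearized constraints to be violated by $\tau$ selects the second option when $s<\tau/a$.

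Let $s$ be the least singular value above this threshold. The next error is $a^+\approx a^2/s$, so $sa^+\ll\tau$. Hence $s$ lies below the threshold from then on. The number of steps is governed by how many singular values there are, whatever their sizes. In Section 3, sign patterns take the place of singular values.

### 2.2. Uniform Estimates

Define the convexified Hessian

$$M(w,t)=\nabla_{xx}\mathcal L+\rho\,\big(J^TJ+\operatorname{diag}\nu\big).$$

**Lemma 2.1.** *There are $\delta\in(0,1]$ and $\mu,\rho_0,C_0>0$ such that the following hold whenever $x\ge0$ and $\|x-x_t^*\|\le\delta$.*

*(i) For all $\lambda$ and all $\nu\ge0$, we have $\|\lambda\|_1+\|\nu\|\le C_0(\|J^T\lambda-\nu\|+\nu^Tx)$.*

*(ii) There is $d_0$ with $c+Jd_0=0$, $x+d_0\ge0$, and $\|d_0\|\le C_0\|c\|_\infty$.*

*(iii) If $w=(x,\lambda,\nu)$ is complementary and $\|r(w,t)\|\le\delta$, then $\|\lambda\|+\|\nu\|\le C$, and $M(w,t)\succeq\mu I$ for all $\rho\ge\rho_0$.*

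*Proof.* Suppose that (i) fails for $\delta=1/l$, $C_0=l$, and every $l$. Normalize the offending pairs $(\lambda,\nu)$ and pass to a subsequence along which they and the times converge. The limit contradicts MFCQ.

For (ii), consider the compact convex set $\{Jd:\|d\|\le1,\ x+d\ge0\}$. By duality, its support function at $\lambda$ is

$$\inf_{\nu\ge0}\big(\|J^T\lambda+\nu\|+\nu^Tx\big),$$

which is at least $\|\lambda\|_1/C_0$ by (i). The set therefore contains the $\ell_\infty$ ball of radius $1/C_0$. Decrease $\delta$ so that $C_0\|c\|_\infty\le1$. If $c\ne0$, scale a preimage of $-c/(C_0\|c\|_\infty)$ by $C_0\|c\|_\infty$.

The multiplier bound in (iii) follows from (i). Suppose that the matrix bound fails for $\delta=\mu=1/l$, $\rho=l$, and every $l$. Passing to a limit gives a point of some $S(t)$ and a unit vector $d$ with $Jd=0$, $\sum_i\nu_id_i^2=0$, and $d^T\nabla_{xx}\mathcal L\,d\le0$. This contradicts Assumption 2(b). Finally, $M$ increases with $\rho$. □

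We now fix $\rho\ge\rho_0$. A pair $(w,t)$ is *admissible* if $w$ is complementary, $\|x-x_t^*\|\le\delta$, and $\|r(w,t)\|\le\delta$.

**Lemma 2.2.** *After $\delta$ is decreased, every admissible $(w,t)$ and every $(x_t^*,\lambda^*,\nu^*)\in S(t)$ satisfy*

$$\frac\mu2\|e\|^2\le r^Te+(\lambda^*-\lambda)^Tc+2\rho\|c\|^2,\tag{2.2}$$

*where $e=x-x_t^*$, $r=r(w,t)$, and $c=c(x,t)$. Moreover,*

$$\|x-x_t^*\|^2+|f(x,t)-f(x_t^*,t)|\le C\,R(w,t).\tag{2.3}$$

*Proof.* We omit $t$. Let $x+v\ge0$ and $\|v\|\le\delta$. If $\nu_i>0$, then $v_i\ge0$. Hence $\nu^Tv\ge\frac\rho2\sum_i\nu_iv_i^2$ when $\rho\delta\le2$. We also have

$$\|Jv\|^2\le2\|c(x+v)-c(x)\|^2+C\|v\|^4.$$

For small $\delta$, Taylor's theorem and $M\succeq\mu I$ now give

$$\mathcal L(x+v,\lambda)\ge\mathcal L(x,\lambda)+r^Tv+\frac\mu4\|v\|^2-\rho\|c(x+v)-c(x)\|^2.$$

Apply this at $w$ with $v=-e$, and at the exact solution with $v=e$:

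$$\begin{aligned}
f(x^*)&\ge f(x)+\lambda^Tc-r^Te+\tfrac\mu4\|e\|^2-\rho\|c\|^2,\\
f(x)+\lambda^{*T}c&\ge f(x^*)+\tfrac\mu4\|e\|^2-\rho\|c\|^2.
\end{aligned}$$

The sum is (2.2). Since the multipliers are bounded, (2.2) and these two inequalities bound the left side of (2.3) by $C(\|c\|+\|r\|^2)$. □

We also need the path to have finite length. The next lemma is an elementary tool. Related uses of convexity of the optimal value appear in [5] and in [20], which proves almost-everywhere differentiability of an argmin map.

**Lemma 2.3.** *For every sufficiently fine partition $(t_k)$ of $[0,1]$,*

$$\sum_k\frac{\|x^*_{t_k}-x^*_{t_{k-1}}\|^2}{t_k-t_{k-1}}\le C.\tag{2.4}$$

*In particular, the path has finite length and is differentiable almost everywhere.*

*Proof.* Select any $w_t^*\in S(t)$. The function $\phi(t)=\lambda_t^{*T}\nabla_tc(x_t^*,t)$ is bounded. Let $t'=t+h$ with $h>0$ small, and let $e=x_{t'}^*-x_t^*$. By uniform continuity of the path, $(w_{t'}^*,t)$ is admissible, and

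$$r(w^*_{t'},t)=O(h),\qquad c(x^*_{t'},t)=-h\nabla_tc(x^*_{t'},t')+O(h^2).$$

Inequality (2.2) gives

$$\frac\mu2\|e\|^2\le h\big(\phi(t')-\phi(t)\big)+Ch(\|e\|+h).$$

Hence $\mu\|e\|^2/(4h)\le\phi(t')-\phi(t)+Ch$, and summation proves (2.4). Finite length follows from the Cauchy–Schwarz inequality. □

## 3. Approximation Results

In this section $t$ is frozen. For an admissible $(w,t)$ and $\sigma>0$, the *relaxed Newton step* solves the quadratic program (QP)

$$\min_d\ \nabla_x\mathcal L^Td+\tfrac12d^TMd\quad\text{s.t.}\quad\|c+Jd\|_\infty\le\sigma,\quad x+d\ge0.\tag{3.1}$$

By Lemma 2.1, this QP is feasible and strongly convex. Eliminating $d$ from its optimality conditions leaves a monotone LCP of order $n+2m$.

Let $y$ and $\nu^+$ be *any* multipliers of (3.1), and put $u=\nu^+-\nu$. Then

$$r+Md+J^Ty-u=0,\qquad y_i(c+Jd)_i=\sigma|y_i|.\tag{3.2}$$

The step returns the complementary point

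$$w^+=(x+d,\ \lambda+y+\rho Jd,\ \nu^+).$$

If $\tilde x\ge0$ and $\nu^T\tilde x=0$, then

$$u_i(x_i^+-\tilde x_i)=-\nu_i^+\tilde x_i-\nu_ix_i^+\le0\quad\text{for every }i.\tag{3.3}$$

**Lemma 3.1.** *If $\|d\|\le1$, then*

$$\|c(x^+,t)\|_\infty\le\sigma+C\|d\|^2,\qquad\|r(w^+,t)\|\le C\|d\|\big(\|d\|+\|y\|+\|r\|\big).$$

*Proof.* The first bound is Taylor's theorem. Taylor's theorem and (3.2) also give

$$r(w^+,t)=-\rho\operatorname{diag}(\nu)\,d+O\big(\|d\|^2+\|d\|\|y\|\big).$$

If $\nu_id_i\ne0$, then $x_i=0<x_i^+$, so $u_i=-\nu_i$. Thus $\|\operatorname{diag}(\nu)d\|\le\|u\|\|d\|$. By (3.2), $\|u\|\le C(\|r\|+\|d\|+\|y\|)$. □

We repeat the step with an expanding tolerance. This device is borrowed from the anti-cycling procedure of [6].

**Refinement Procedure.** Given $w^0$ and $\tau>0$, set $\tau_j=2^{-j}\tau/8$. For $j=0,1,\dots$:

1. If $R(w^j,t)\le\tau$, stop.
2. Obtain $w^{j+1}$ by a relaxed Newton step from $w^j$ with $\sigma=\|c(x^j,t)\|_\infty+\tau_j$.

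**Theorem 3.2.** *(Finite Refinement). There are $\theta_0,\tau_*>0$, independent of $t$, with the following property. Let $\tau\le\tau_*$, and let $w^0$ be complementary with*

$$\|x^0-x_t^*\|\le\delta/2,\qquad\|r(w^0,t)\|\le\theta_0\sqrt\tau,\qquad\|c(x^0,t)\|_\infty\le\tau/2.$$

*Then the procedure stops after at most*

$$\min\big\{3^{m+n},\ \lceil\log_3\log_2(1/\tau)\rceil\big\}$$

*steps. All its iterates are admissible and satisfy*

$$\|c(x^j,t)\|_\infty\le\tau,\qquad\|r(w^j,t)\|^2\le\tau\left(\frac{C\|r(w^0,t)\|^2}{\tau}\right)^{3^j}.\tag{3.4}$$

*Proof.* Write $a_j=\|r(w^j,t)\|$ and $J_j=J(x^j,t)$. The constants in this proof do not depend on $\theta_0\le1$.

*Cubic decrease.* We argue by induction. Suppose that $w^j$ is admissible, that $\|c(x^j,t)\|_\infty\le\tau$, and that step $j$ is performed. Then $a_j>\tau$. By (3.2), and by (3.3) with $\tilde x=x^j$,

$$y_i^j(J_jd^j)_i\ge\tau_j|y^j_i|,\qquad u_i^jd_i^j\le0\quad\text{for all }i.\tag{3.5}$$

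Multiplying the first equation of (3.2) by $d^j$ gives $\mu\|d^j\|^2+\tau_j\|y^j\|_1\le a_j\|d^j\|$. Hence

$$\|d^j\|\le\frac{a_j}\mu,\qquad\|y^j\|_1\le\frac{a_j^2}{\mu\tau_j}.\tag{3.6}$$

Since $a_j>\tau_j$, Lemma 3.1 provides $C_1\ge1$ such that

$$a_{j+1}\le Ca_j\big(a_j+\|y^j\|_1\big)\le\frac{C_1a_j^3}{2\tau_j}.\tag{3.7}$$

Put $\xi_j=C_1a_j^2/\tau_j$. Then $a_{j+1}\le\xi_ja_j/2$ and $\xi_{j+1}\le\xi_j^3$. Choose $\theta_0$ so that $8C_1\theta_0^2\le1/2$. Then $\xi_0\le1/2$, and

$$a_{j+1}\le a_j/2,\qquad a_j^2\le8\theta_0^2\tau_j,\qquad a_{j+1}^2\le\tau\,\xi_0^{3^{j+1}}.\tag{3.8}$$

For small $\theta_0$, step $j$ increases $\|c\|_\infty$ by at most $\tau_j+Ca_j^2\le2\tau_j$. These increments sum to at most $\tau/2$. The total displacement is at most $2a_0/\mu$, which is below $\delta/2$ for small $\tau_*$. The induction therefore continues, and (3.4) holds. Also, $a_j\le\tau$ as soon as $2^{-3^j}\le\tau$. This proves the logarithmic bound.

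*No sign pattern occurs twice.* Suppose that steps $j<l$ are both performed, and that $(y^j,u^j)$ and $(y^l,u^l)$ have the same sign vector in $\{-1,0,1\}^{m+n}$.

If $\|y^j\|_1\le a_j$, then (3.7) gives $a_{j+1}\le C\theta_0^2\tau\le\tau$, and step $j$ would be the last. Therefore $\|y^j\|_1>a_j>0$. By (3.6)–(3.8),

$$\|d^l\|\le C2^{j-l}a_{j+1}\le C2^{j-l}a_j\|y^j\|_1.$$

The same estimates give $\|J_l-J_j\|\le Ca_j$ and $\|y^j\|\le C$. With (3.2) at step $j$, this yields

$$\|J_l^Ty^j-u^j\|\le Ca_j.$$

Because the signs agree, (3.5) at step $l$ remains valid with the multipliers of step $j$. Consequently,

$$2^{j-l}\tau_j\|y^j\|_1=\tau_l\|y^j\|_1\le(J_l^Ty^j-u^j)^Td^l\le C2^{j-l}a_j^2\|y^j\|_1.$$

It follows that $1\le Ca_j^2/\tau_j\le8C\theta_0^2$, which is false for small $\theta_0$. The sign vectors are therefore distinct, and there are at most $3^{m+n}$ steps. □

**Discussion of Theorem 3.2.** The proof uses no lower bound on the singular values of the active constraints. The logarithmic count is the relevant one in practice: it is at most four for $\tau\ge10^{-24}$. The combinatorial count is what keeps the work bounded as $\tau\to0$. Counting events that cannot recur, in place of estimating a condition number, is in the spirit of [21].

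To reach the hypotheses of Theorem 3.2 we use the *proximal step*

$$\min_d\ \nabla_xf^Td+\tfrac\gamma2\|d\|^2\quad\text{s.t.}\quad c+Jd=0,\quad x+d\ge0.\tag{3.9}$$

This is again one LCP. It returns $w^+=(x+d,\lambda^+,\nu^+)$, where $(\lambda^+,\nu^+)$ are any multipliers of (3.9). Linear convergence of steps of this kind on a fixed degenerate problem goes back to [1]. We need a version that is uniform in $t$.

**Lemma 3.3.** *There is $\gamma_0$ such that, for each $\gamma\ge\gamma_0$, there are $\delta_1\in(0,\delta/2]$ and $q<1$ with the following property. If $x\ge0$ and $\|x-x_t^*\|\le\delta_1$, then*

$$\|x^+-x_t^*\|\le q\|x-x_t^*\|,\qquad\|r(w^+,t)\|\le C\|d\|,\qquad\|c(x^+,t)\|\le C\|d\|^2.$$

*Proof.* Let $e=x-x_t^*$ and $e^+=e+d$, and take $(x_t^*,\lambda^*,\nu^*)\in S(t)$. Every feasible $d$ satisfies $\nu^{*T}d\ge-\nu^{*T}e$, so

$$\nabla_xf^Td=\big(\nabla_x\mathcal L(x,\lambda^*,t)-\nu^*\big)^Td+\nu^{*T}d+\lambda^{*T}c\ge-C\|e\|(1+\|d\|).$$

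Comparing the optimal $d$ with the vector $d_0$ of Lemma 2.1(ii) gives

$$\tfrac\gamma2\|d\|^2\le C\|e\|(1+\|d\|)+C\gamma\|e\|^2.$$

For fixed $\gamma\ge1$, we can thus make $\gamma\|d\|$ as small as we wish by decreasing $\delta_1$.

The multipliers satisfy $\nabla_xf+\gamma d+J^T\lambda^+=\nu^+$. Lemma 2.1(i), applied at $x^+$, gives $\|\lambda^+\|\le C+C\|d\|\|\lambda^+\|$. Hence $\lambda^+$ is bounded independently of $\gamma$. With constants independent of $\gamma$, we obtain

$$r(w^+,t)=-\gamma d+O(\|d\|),\qquad c(x^+,t)=O(\|d\|^2).$$

For small $\delta_1$ the pair $(w^+,t)$ is admissible, and (2.2) yields

$$\tfrac\mu4\|e^+\|^2+\gamma d^Te^+\le C_2\|d\|^2,$$

with $C_2$ independent of $\gamma$. Now $2d^Te^+=\|e^+\|^2+\|d\|^2-\|e\|^2$. For $\gamma\ge2C_2$, it follows that $(1+\mu/(2\gamma))\|e^+\|^2\le\|e\|^2$. □

## 4. On-Line Nonlinear Programming

Let $\Delta t=1/N_s$ and $t_k=k\Delta t$. The algorithm first tries one relaxed Newton step from a secant prediction. Such predictions are standard for smooth paths; see [11]. The other steps are used only if this trial fails.

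**Relaxed Tracking Algorithm.** Given $\bar w_0$, $\kappa$, $\rho$, $\gamma$, and $\theta$, set $\tau=\kappa\Delta t^2$ and $\bar x_{-1}=\bar x_0$. For $k=1,\dots,N_s$, with all data evaluated at $t_k$:

1. Set $\hat x_i=0$ if $(\bar\nu_{k-1})_i>0$, and $\hat x_i=\max\{(2\bar x_{k-1}-\bar x_{k-2})_i,0\}$ otherwise. Let $\hat w=(\hat x,\bar\lambda_{k-1},\bar\nu_{k-1})$.
2. Take a relaxed Newton step from $\hat w$ with $\sigma=\tau/2$. If the result has residual at most $\tau$, accept it as $\bar w_k$ and go to the next sample.
3. Otherwise, take one or more proximal steps from $\bar x_{k-1}$, until $\|r\|\le\theta\sqrt\tau$ and $\|c\|_\infty\le\tau/2$.
4. Apply the Refinement Procedure to that point, and let $\bar w_k$ be its output.

Let $n_k$ denote the number of LCPs solved at sample $k$.

**Theorem 4.1.** *(Second-Order Residuals Without LICQ). Let Assumptions 1 and 2 hold. Fix $\rho\ge\rho_0$, then $\gamma\ge\gamma_0$ and $\theta\in(0,\theta_0]$, and let $\kappa>0$ be arbitrary. Suppose that $(\bar w_0,0)$ is admissible and $R(\bar w_0,0)\le\kappa\Delta t^2$. For all sufficiently small $\Delta t$, the algorithm is well defined and the following hold.*

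*(i) At every sample,*

$$R(\bar w_k,t_k)\le\kappa\Delta t^2,\qquad|f(\bar x_k,t_k)-f(x^*_{t_k},t_k)|\le C\Delta t^2,\qquad\|\bar x_k-x^*_{t_k}\|\le C\Delta t.$$

*(ii) The work has a bounded exponential moment:*

$$\frac1{N_s}\sum_{k=1}^{N_s}e^{n_k/C}\le C.$$

*(iii) The average work tends to one LCP per sample:*

$$\lim_{\Delta t\to0}\ \frac1{N_s}\sum_{k=1}^{N_s}n_k=1.$$

*Proof of (i) and (ii).* We show by induction that $(\bar w_k,t_k)$ is admissible and has residual at most $\tau$. Statement (i) then follows from (2.3).

Assume this for the preceding samples. The point $\hat w$ is complementary, and $\|\hat x-\bar x_{k-1}\|\le\|\bar x_{k-1}-\bar x_{k-2}\|$. By (2.3) and uniform continuity of the path, both $\|\hat x-x^*_{t_k}\|$ and $R(\hat w,t_k)$ tend to zero with $\Delta t$, uniformly in $k$. Step 2 is therefore defined.

In (3.1) we have $\nabla_x\mathcal L^Td=r^Td+\nu^T(x+d)\ge r^Td$. Comparison with $d_0$ gives

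$$\tfrac\mu2\|d\|^2-\|r\|\|d\|\le C\|d_0\|.$$

So $d\to0$ uniformly, and a point accepted in Step 2 is admissible.

Put $\Delta_k=\|x^*_{t_k}-x^*_{t_{k-1}}\|$. Step 3 starts at distance at most $C\sqrt\tau+\Delta_k\le\delta_1$ from $x^*_{t_k}$. By Lemma 3.3, it ends after at most $C+C\log(1+\Delta_k/\sqrt\tau)$ steps. Theorem 3.2 then applies to Step 4, which closes the induction. Since Step 4 takes at most $3^{m+n}$ steps,

$$n_k\le C+C\log\big(1+\Delta_k/\Delta t\big).$$

Exponentiate and sum. Lemma 2.3 gives $\sum_k\Delta_k\le C$, and (ii) follows. □

For (iii), fix one run of the algorithm for each $\Delta t$.

**Lemma 4.2.** *For almost every $t\in(0,1)$, the trial in Step 2 is accepted at sample $k=\lceil t/\Delta t\rceil$ for all sufficiently small $\Delta t$.*

*Proof.* We first attach two constants to each time $s$. Neither needs to be uniform in $s$.

*An error bound.* There is $L(s)<\infty$ such that

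$$\operatorname{dist}(w,S(s))\le L(s)\,R(w,s)\tag{4.1}$$

for all admissible $(w,s)$ with $\|x-x_s^*\|\le1/L(s)$. This is known [8], and we recall the argument. For $x$ close to $x_s^*$, complementarity forces $\nu_i=0$ wherever $(x_s^*)_i>0$. By Hoffman's lemma [9], the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. So there are exact multipliers within $C_s(\|x-x_s^*\|+\|r\|)$ of $(\lambda,\nu)$. Inserting them in (2.2) proves (4.1).

*A sign constant.* Let $J^s=J(x_s^*,s)$. For $\pi\in\{-1,0,1\}^{m+n}$, let $\mathcal C_\pi$ be the cone of pairs $(y,u)$ whose nonzero entries have the signs prescribed by $\pi$. Put

$$\eta_\pi(s)=\inf\big\{\|J^{sT}y-u\|:\ (y,u)\in\mathcal C_\pi,\ \|y\|_1=1\big\}.$$

There are finitely many $\pi$. Hence there is $\eta(s)>0$ such that each $\eta_\pi(s)$ is either zero or at least $\eta(s)$.

*Choice of $t$.* Let $G_j$ be the set of $s\in(0,1)$ such that

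- the path is differentiable at $s$ and $\|\dot x_s^*\|\le j$;
- $L(s)\le j$ and $\eta(s)\ge1/j$;
- every positive entry of $x_s^*$ is at least $1/j$.

By Lemma 2.3, the union of the $G_j$ has full measure. Almost every $t$ is therefore a differentiability point of the path and a Lebesgue density point of the closure of some $G_j$. Fix such a pair $t,j$. Then $\operatorname{dist}(t',G_j)=o(|t'-t|)$ as $t'\to t$. Write $h=\Delta t$. The symbols $O$ and $o$ below refer to $h\to0$ and may depend on $t$ and $j$.

*The prediction.* For $i=0,1,2$, choose $s_i\in G_j$ with $|s_i-t_{k-i}|=o(h)$. For $i=1,2$, part (i) of the theorem gives $R(\bar w_{k-i},s_i)=o(h)$ and $\bar x_{k-i}-x^*_{s_i}\to0$. By (4.1), $\bar x_{k-i}=x^*_{s_i}+o(h)$. Writing $s=s_0$ and using differentiability at $t$, we obtain

$$2\bar x_{k-1}-\bar x_{k-2}=x_s^*+o(h),\qquad\bar x_{k-1}=x_s^*+O(h).$$

The positive entries of $x_s^*$ are at least $1/j$, so $\hat\nu=\bar\nu_{k-1}$ vanishes on them. The modifications in Step 1 thus do not increase the distance to $x_s^*$, and

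$$\hat x=x_s^*+o(h).$$

Both $R(\hat w,t_k)$ and $R(\hat w,s)$ are $O(h)$. By (4.1), there is $(x_s^*,\lambda^s,\nu^s)\in S(s)$ within $O(h)$ of $\hat w$.

*A comparison point.* Let $\tilde x=x_s^*+(t_k-s)\dot x_s^*$. Since the path is nonnegative, $\dot x_s^*$ vanishes on the zero entries of $x_s^*$. For small $h$, it follows that

$$\tilde x\ge0,\qquad\hat\nu^T\tilde x=0,\qquad\nu^{sT}\tilde x=0.$$

Differentiating $c(x_t^*,t)=0$ at $s$ and applying Taylor's theorem gives $c(\tilde x,t_k)=O(|t_k-s|^2)=o(h^2)$.

From here on, $c$, $J$, $M$, and $r$ are evaluated at $(\hat w,t_k)$, and $d,y,u$ belong to the trial step. The vector $\tilde d=\tilde x-\hat x$ is $o(h)$, so $\|c+J\tilde d\|_\infty=o(h^2)\le\tau/4$. Put $e=d-\tilde d=x^+-\tilde x$. From (3.2) and (3.3),

$$\|Je\|_\infty\le\tau,\qquad y_i(Je)_i\ge\tfrac\tau4|y_i|,\qquad u_ie_i\le0.\tag{4.2}$$

*The primal step is $o(h)$.* We have $\nabla_x\mathcal L(\hat x,\lambda^s,t_k)-\nu^s=o(h)$. Subtracting this from (3.2) gives

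$$Me+J^T(y+\hat\lambda-\lambda^s)-(\nu^+-\nu^s)=o(h).$$

Multiply by $e$. Complementarity gives $(\nu^+-\nu^s)^Te\le0$, and (4.2) gives $y^TJe\ge0$. Hence

$$\mu\|e\|^2\le o(h)\|e\|+O(h)\,\tau.$$

Thus $e=o(h)$ and $d=o(h)$.

*The multiplier step is $O(h)$.* Assume $y\ne0$, and let $\pi$ be the sign vector of $(y,u)$. Since $J-J^s=o(h)$, we have $(J-J^s)e=o(h^2)$. For small $h$, (4.2) therefore implies

$$(J^{sT}y'-u')^Te\ge\tfrac\tau8\|y'\|_1\quad\text{for all }(y',u')\in\mathcal C_\pi.$$

This shows that $\eta_\pi(s)>0$, and so $\eta_\pi(s)\ge1/j$. Using (3.2),

$$\|y\|_1\le j\|J^{sT}y-u\|\le j\|r+Md\|+o(h)\|y\|.$$

Therefore $y=O(h)$.

Lemma 3.1 now gives $\|r(w^+,t_k)\|=o(h^2)$ and $\|c(x^+,t_k)\|_\infty\le\tau/2+o(h^2)$. Both are at most $\tau$ for small $h$. □

*Proof of Theorem 4.1(iii).* Let $\varphi$ be the fraction of samples with $n_k>1$. It equals the measure of $\{t\in(0,1):n_{\lceil t/\Delta t\rceil}>1\}$. By Lemma 4.2 and bounded convergence, $\varphi\to0$. Part (ii) then gives

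$$0\le\frac1{N_s}\sum_k(n_k-1)\le\sqrt\varphi\,\Big(\frac1{N_s}\sum_kn_k^2\Big)^{1/2}\le C\sqrt\varphi\to0.\qquad\square$$

**Discussion of Theorem 4.1.** Under strong regularity, the residual is equivalent to the primal-dual distance to the solution. In that case (i) is a second-order tracking bound of the kind proved in [23]. Without LICQ, we obtain only a first-order bound on the distance. Section 6 shows that this loss cannot be avoided.

The work guarantee is amortized. By (ii), the fraction of samples that need more than $N$ LCPs is at most $Ce^{-N/C}$, and no sample needs more than $O(\log(1/\Delta t))$. We prove no rate for the limit in (iii).

There is also a consequence for deadlines. Suppose that the processor can solve two LCPs per period and treats the samples in order. Its backlog is $B_k=\max\{B_{k-1}+n_k-2,0\}$, with $B_0=0$. Summing

$$B_k-B_{k-1}\le n_k-1-\mathbf 1_{\{B_k>0\}}$$

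shows that at most $\sum_k(n_k-1)=o(N_s)$ outputs are late.

## 5. Fixed-Budget Strategy

If no output may be late, we can fix the work at every sample and bound the residual on average. For an integer $N\ge1$, let

$$p=\frac{2\cdot3^N}{3^N+1}.$$

**Fixed-Budget Algorithm.** Given $x_0\ge0$, for $k=1,\dots,N_s$:

1. Take one proximal step from $x_{k-1}$ at time $t_k$. Call the result $w_k$, and let $\varepsilon_k=\|x_k-x_{k-1}\|$.
2. If $\varepsilon_k=0$, output $\bar w_k=w_k$. Otherwise, apply at most $N$ refinement steps to $w_k$ with $\tau=\varepsilon_k^p$, and output the result as $\bar w_k$.

The next sample starts from $x_k$, so the refined output is not fed back.

**Theorem 5.1.** *(Mean Residual with $N+1$ LCPs per Sample). Let Assumptions 1 and 2 hold, and fix $N\ge1$, $\rho\ge\rho_0$, and $\gamma\ge\gamma_0$. If $\|x_0-x_0^*\|\le\Delta t$ and $\Delta t$ is sufficiently small, then*

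$$\frac1{N_s}\sum_{k=1}^{N_s}R(\bar w_k,t_k)\le C\Delta t^{\,p}.$$

*Proof.* Let $e_k=\|x_k-x^*_{t_k}\|$. Lemma 3.3 gives

$$e_k\le q(e_{k-1}+\Delta_k),\qquad\varepsilon_k\le2(e_{k-1}+\Delta_k).$$

Since $\max_k\Delta_k\to0$, induction shows that the lemma applies at every sample and that $\max_k\varepsilon_k\to0$. Taking $\ell_2$ norms and using (2.4),

$$\sum_k\varepsilon_k^2\le C\Big(e_0^2+\sum_k\Delta_k^2\Big)\le C\Delta t.$$

The point $w_k$ has $\|r\|\le C\varepsilon_k$ and $\|c\|_\infty\le C\varepsilon_k^2$. It is exact if $\varepsilon_k=0$. Otherwise, since $p<2$, Theorem 3.2 applies for small $\Delta t$. Either the refinement stops with residual at most $\varepsilon_k^p$, or (3.4) holds with $j=N$. Because $(2-p)3^N=p$, both cases give $R(\bar w_k,t_k)\le C\varepsilon_k^p$. Finally, Jensen's inequality gives

$$\frac1{N_s}\sum_k\varepsilon_k^p\le\Big(\frac1{N_s}\sum_k\varepsilon_k^2\Big)^{p/2}\le C\Delta t^p.\qquad\square$$

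## 6. A Limiting Example

Under strong regularity, a fixed number of additional Newton steps gives any desired order. We now show that this fails under Assumptions 1 and 2. With $z=x_1-1$, consider

$$\min_{x\in\mathbb R^3_+}\ z^2+x_2+x_3\quad\text{s.t.}\quad a(t)z+\tfrac14z^2-b(t)-x_2+x_3=0,\tag{6.1}$$

where $a$ and $b$ are $C^2$, $a\ge0$, and $0\le b\le a^2/4$. The stationarity error is

$$r=\big(2z+\lambda(a+z/2)-\nu_1,\ \ 1-\lambda-\nu_2,\ \ 1+\lambda-\nu_3\big).$$

The path $x^*=(1+z^*,0,0)$, with $z^*=2\sqrt{a^2+b}-2a\in[0,a/4]$, satisfies the optimality conditions. Its multiplier lies in $[-1/2,0]$ if $a>0$, and is arbitrary in $[-1,1]$ if $a=0$.

MFCQ holds because the last two entries of $J$ are $-1$ and $1$. The Hessian of the Lagrangian is $\operatorname{diag}(2+\lambda/2,0,0)$. If a direction in Assumption 2(b) has $d_1=0$, then $d_2=d_3$, and both vanish because $\nu_2+\nu_3=2$. So both assumptions hold.

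A *rational method* is a deterministic method of the following kind. At sample $k$ it receives $b(t_k)$ and computes its output by the operations $+,-,\times,\div$ and by sign tests. Its program and its real constants may depend in any way on $\Delta t$, on $k$, on the whole function $a$, and on $b$ restricted to $[0,t_{k-1}]$. Memory and precomputation are thus free.

Evaluating the functions in (6.1) or their $x$-derivatives at $t_k$ takes a bounded number of these operations. So does solving a linear system, a convex QP, or an LCP of bounded size. The model therefore contains the Relaxed Tracking Algorithm and the schemes of [23].

Let $\omega(h)>0$ with $\omega(h)\to0$ as $h\to0$. Call an output $w$ at time $t_k$ *accurate* if at least one of the following holds:

- $w$ is complementary and $R(w,t_k)\le\omega(\Delta t)\Delta t^2$;
- $\|x-x^*_{t_k}\|\le\omega(\Delta t)\Delta t$.

**Theorem 6.1.** *(Optimality of the Orders). For every such $\omega$ and every rational method, there are one problem of the form (6.1) and step sizes $h_j\to0$ with the following property. For each $j$, the run with $\Delta t=h_j$ either has an inaccurate output or uses at least $j$ operations per sample on average.*

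*Proof.* We force the method to approximate a new square root at each of many samples. The estimate for rational functions adapts Newman's argument [16]; see also [15] on the complexity of square roots.

*The data.* For $j\ge1$, let $I_j=[1-3\cdot4^{-j},\,1-2\cdot4^{-j}]$. Take smooth functions $0\le\psi_j\le1$ that equal one on $I_j$ and have disjoint supports in $(0,1)$. Take a smooth $0\le\chi\le1$ that equals one near zero and is supported in $(-1/2,1/2)$. The numbers $h_j$, reciprocals of integers, will be chosen small. Put $a_j=h_j/j$ and

$$a(t)=\sum_ja_j\psi_j(t),\qquad b(t)=\sum_ja_j^2\sum_k\beta_{jk}\,\chi(t/h_j-k),\qquad\beta_{jk}\in[0,\tfrac14].$$

The inner sum runs over the $k$ with $[(k-\frac12)h_j,(k+\frac12)h_j]\subset I_j$. For small $h_j$, these make up a fraction at least $4^{-j}/2$ of all samples.

We require $\|a_j\psi_j\|_{C^2}\le1/j$. The $j$th block of $b$ has $C^2$ norm $O(j^{-2})$. The blocks have disjoint supports, so $a$ and $b$ are $C^2$. Also $0\le b\le a^2/4$. At the samples under consideration, all time derivatives of $a$ and $b$ vanish, so they would give the method no further information.

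*Accuracy yields a square root.* Fix one of these samples, and write $a=a_j$, $b=a^2\beta$, and

$$v=\sqrt{1+\beta}\in V:=[1,\sqrt5/2],\qquad\epsilon=j^2\omega(h_j),\qquad Y=1+\frac z{2a}.$$

Here $z$ belongs to the output. We take $h_j$ so small that $a$ and $\epsilon$ are below a suitable absolute constant. We claim that an accurate output satisfies

$$\big||Y|-v\big|\le\epsilon.\tag{6.2}$$

For the distance criterion this is immediate, since $v=1+z^*/(2a)$.

For the residual criterion, put $\tau=\epsilon a^2=\omega(h_j)h_j^2$. The last two entries of $r$ give $|\lambda|\le1+\tau$. The first entry then excludes $x_1=0$, so $\nu_1=0$.

- If $x_2>0$, then $\lambda=1+O(\tau)$, $x_3=0$, and $z=-2a/5+O(\tau)$. Hence $c\le-\frac9{25}a^2+O(\tau)<-\tau$.
- If $x_3>0$, then $\lambda=-1+O(\tau)$, $x_2=0$, and $z=2a/3+O(\tau)$. Hence $c\ge\frac{19}{36}a^2-O(\tau)>\tau$.

Both cases are impossible. Thus $x_2=x_3=0$ and $|Y^2-v^2|=|c|/a^2\le\epsilon$, which proves (6.2).

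*Few inputs can be handled quickly.* Fix the past data, and hence the program at this sample. At most $3^D$ of its branches halt within $D$ operations. On each branch, $Y$ is a rational function of $\beta$ of degree at most $2^D$. Accounting for the sign of $Y$, we have at most $2\cdot3^D$ rational functions $P/Q$ to consider.

For one of them, let $E$ be the set of $v\in V$ at which $|P(v^2-1)/Q(v^2-1)-v|\le\epsilon$. The polynomial

$$g(v)=P(v^2-1)-vQ(v^2-1)$$

is nonzero, because its odd part is nonzero. Its degree is at most $2^{D+1}+1$. On $E$ we have $|g(v)|\le\epsilon|Q|$ and $|g(-v)|\ge(2v-\epsilon)|Q|\ge|Q|$. Factoring $g$ over its complex roots $\zeta$ gives, on $E$,

$$\log\frac1\epsilon\le\sum_\zeta\log\frac{|v+\zeta|}{|v-\zeta|}\le\sum_\zeta\log\Big(1+\frac3{|v-\operatorname{Re}\zeta|}\Big).$$

Each term of the last sum is nonnegative, and its integral over $V$ is bounded by an absolute constant. Hence $E$ has measure at most $C2^D/\log(1/\epsilon)$. The values of $v$ that are handled accurately within $D$ operations therefore lie in a set of measure at most $C6^D/\log(1/\epsilon)$.

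*Choice of the parameters.* Let $D=2j4^j$. Choose $h_j$ so small that the last bound is less than the length of $V$. This choice does not depend on the method or on the $\beta_{jk}$.

Now select the $\beta_{jk}$ in chronological order, each outside the corresponding set. Later choices do not alter the past data. At every selected sample, the method is either inaccurate or uses more than $D$ operations. If all outputs of the run are accurate, its average cost is at least $D4^{-j}/2=j$. □

**Discussion of Theorem 6.1.** For problem (6.1), Theorem 4.1 achieves the residual $\kappa\Delta t^2$ with bounded average work for every $\kappa>0$. Theorem 6.1 shows that $\kappa$ cannot be replaced by any prescribed function tending to zero. The lower bound uses data that are only $C^2$ in time. It does not cover smoother data, or methods that have exact square roots or exact quadratically constrained solves as primitives.

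## 7. Conclusions and Future Work

A second-order residual at about one LCP per sample does not require strong regularity. For $C^2$ data with Lipschitz Hessians, MFCQ and the strong second-order condition for all multipliers suffice, provided that the work is counted on average. On this class, order two is the best that rational methods can guarantee with bounded average work.

Several questions remain. We do not know whether a second-order residual and a bounded number of LCPs can both be guaranteed at every sample. Our subproblems are solved exactly, so truncated matrix-free solvers require a further perturbation analysis. The parameters $\rho$, $\gamma$, and $\theta$ depend on the problem, and an adaptive choice would be useful. We have also treated the data as a given function of time. Closed-loop operation and a numerical study are left for future work.
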